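\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Near}{\textsf{Nearest}}
\newcommand{\Rank}{\textsf{Rank}}
\newcommand{\Comp}{\textsf{Compare}}

\title{Hard-Attention Transformers Need Depth $\Theta(\log\log n)$\\ to Find a Nearest Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention is often described as a nearest-neighbor lookup, and for points on a sphere one head performs this lookup exactly. Here we determine what the lookup costs for general Euclidean points. We work in the standard hard-attention model, with dot-product scores, averaging over ties, ReLU feed-forward blocks, and arbitrary real weights and positional encodings. For $n$ points in the plane with $B$-bit integer coordinates, the least depth at width $w$ is
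\[
\Theta\Big(1+\min\Big\{\frac{B}{\log n},\ \log\Big(1+\frac{\log n}{\log w}\Big)\Big\}\Big).
\]
At polylogarithmic width this is $\Theta(\log\log n)$ as soon as $B\ge\log n\log\log n$. The lower bound is unconditional and holds for encoders, in which every token attends to every other. We also find the optimal depth for ranking points by distance and for comparing two sums of squared distances, and we show that a transformer of fixed size needs $\Omega(n)$ chain-of-thought steps to find a nearest neighbor among real points. With a rectified quadratic activation, two layers solve all three tasks. The proofs show that on these tasks an attention layer can be forced to act as one round of a parallel comparison algorithm.
\end{abstract}

\section{Introduction}

Finding the stored point closest to a query is among the oldest operations in machine learning. It defines the nearest-neighbor classifier~\cite{cover} and the assignment step of vector quantization~\cite{lloyd}. It is also the usual intuition for attention~\cite{vaswani}. When all keys have the same norm, the largest dot product belongs to the closest key, and analyses of nearest-neighbor retrieval in transformers commonly place the data on a sphere~\cite{amsel,bhatta,li}.

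Off the sphere, the squared norm of each key enters the comparison. One can supply it by changing the architecture, using distance-based scores~\cite{tsai,kim} or a quadratic activation~\cite{clarkson}. It is not obvious that any change is needed. A dot-product head can already decide exactly which of two points is closer, and each layer evaluates $n^2$ scores. Could a constant number of ordinary layers find the closest of $n$ points?

A negative answer requires a depth lower bound for multi-layer encoders, and proving such bounds is a well-known open problem. When attention can average and precision can grow with $n$, the existing bounds concern one layer~\cite{sht23,peng}, rely on a causal mask~\cite{cpw}, or assume a conjecture about parallel computation~\cite{sht24}. We prove tight bounds without these restrictions for hard-attention transformers whose inputs are numbers. The corresponding problem for strings over a fixed alphabet remains open.

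\paragraph{Contributions.}
\begin{itemize}
\item We determine the depth needed to find a nearest neighbor, up to a constant factor, as a function of context length, width and input precision. We do the same for two related tasks (Theorem~\ref{thm:main}).
\item We show that, for each fixed depth, subpolynomial width fails on planar inputs with polynomially bounded integer coordinates (Corollary~\ref{cor:fixed}).
\item We prove lower bounds on the number of padding tokens and chain-of-thought steps that can replace depth (Theorems~\ref{thm:lower} and~\ref{thm:cot}).
\item We obtain unbounded depth separations between dot-product and Euclidean scores, and between ReLU and rectified quadratic activations (Section~\ref{sec:variants}).
\end{itemize}

\section{Results}

We first define the model and three tasks, and state their optimal depths. We then explain the lower bound and examine which changes to the architecture affect it. Complete proofs are in the appendices.

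\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The symbol $\log$ denotes the base-two logarithm, and $e_j$ is the $j$-th standard basis vector. For a vector, $\|\cdot\|$ is the Euclidean norm. For a polynomial, it is the largest absolute value of a coefficient.

\subsection{Hard-attention transformers and distance tasks}

The input consists of a query $x_0\in\R^d$ and points $x_1,\dots,x_n\in\R^d$. A \emph{$B$-bit input} has integer coordinates of absolute value at most $2^B$. We write $B=\infty$ for arbitrary real inputs in $[-1,1]^d$. After rescaling, this case contains all the others.

\paragraph{Architecture.}
We use averaging hard attention~\cite{perez,hao,barcelo,strobl}. Token $i$ starts in the state $z_i=Ex_i+p_i$, where $E$ is linear and $p_i$ is a positional encoding. There are $N=n+1$ tokens, unless we explicitly allow padding tokens, which have input zero.

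A head of dimension $r$ has affine maps $Q,K$ into $\R^r$ and an affine value map $V$. At token $i$ it returns the average of $Vz_j$ over all $j$ that maximize $\ip{Qz_i}{Kz_j}$. A layer adds the outputs of its heads to $z_i$ and then applies the feed-forward block
\[
z\mapsto z+W_2[W_1z+b_1]_++b_2 .
\]
The \emph{depth} $L\ge1$ is the number of layers. The \emph{width} $w$ bounds the state dimension, the sum of the head dimensions in each layer, and the number of hidden units. Token $i$ outputs a number $o_i$ that is affine in its final state. Arithmetic is exact. The weights may differ between layers, and all weights and positional encodings are arbitrary reals that may depend on $n$ and $B$.

\paragraph{Tasks.}
Let $\Delta_j=\|x_j-x_0\|^2$ for $j\in[n]$.
\begin{itemize}
\item \Near: if $\Delta_j$ has a unique minimizer over $[n]$, then $o_j$ has the same unique minimizer.
\item \Rank: if $\Delta_i<\Delta_j$, then $o_i<o_j$.
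\item \Comp, for even $n$: if $\sum_{j\le n/2}\Delta_j-\sum_{j>n/2}\Delta_j$ is nonzero, then $o_0$ has its sign.
\end{itemize}
The last task asks which of two samples has the larger squared error about $x_0$.

\subsection{The optimal depth}

\begin{theorem}\label{thm:main}
Fix $d\ge2$. There is a constant $w_0$ such that, for all $n\ge256$, $w\ge w_0$ and $1\le B\le\infty$, the least depth of a transformer of width $w$ that solves each task on all $B$-bit inputs is as follows. The implied constants depend only on $d$.
\begin{center}
\begin{tabular}{ll}
\toprule
Task & Least depth\\
\midrule
\Near & $\Theta\big(1+\min\{B/\log n,\ \log(1+\log n/\log w)\}\big)$\\[2pt]
\Rank & $\Theta\big(1+\min\{B/\log n,\ \log n/\log w\}\big)$\\[2pt]
\Comp, for $w<n/2$ & $\Theta\big(1+B/\log n\big)$\\
\bottomrule
\end{tabular}
\end{center}
For $B=\infty$, the last row means that no finite depth suffices.
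\end{theorem}

Two strategies attain these bounds (Appendix~\ref{app:upper}). One computes the squared distances numerically and gains $\Theta(\log n)$ bits of accuracy per layer. The other compares distances in pairs without ever computing them. The theorem says that the better of the two is always optimal.

\begin{corollary}\label{cor:fixed}
For every $L$ there is $c=O(L)$ such that no family of transformers of depth $L$ and width $n^{o(1)}$ solves \Near{} on all planar inputs with integer coordinates of absolute value at most $n^c$.
\end{corollary}

\subsection{One layer as one round of comparisons}

Corollary~\ref{cor:fixed} and all lower bounds in Theorem~\ref{thm:main} follow from the next statement, which allows padding.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d,n\ge2$. Consider a transformer of depth $L$ and width $w$ on $N\ge n+1$ tokens, and let $B\ge CL\log(Nw)$. On $B$-bit inputs:
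\begin{enumerate}
\item[(a)] if it solves \Near, then $5Nw^2\ge n^{1+1/(2^L-1)}$;
\item[(b)] if it solves \Rank, then $40Nw^2\ge n^{1+1/L}$;
\item[(c)] if it solves \Comp, then some head has dimension at least $n/2$.
\end{enumerate}
\end{theorem}

The proof, in Appendices~\ref{app:query}--\ref{app:lower}, has four steps.
\begin{enumerate}
\item We put $x_0$ far away. In suitable coordinates $(s_j,y_j)$, the squared distance to $x_j$ is then, up to a small error, the \emph{height} $y_j+s_j^2$. Affine maps can shrink a region of inputs while preserving the form of the height.
\item On a region where all earlier attention patterns and ReLU signs are fixed, the states are affine in the input. A comparison of two scores is then a quadratic polynomial of low rank. We show that all comparisons made by one token in a head of dimension $r$ are sensitive to the same set of at most $2r$ heights.
\item Suppose that no two heights in any of these sets remain tied. Then we can fix the whole layer by shrinking the region by a polynomial factor, while keeping the other ties. This costs $O(\log(Nw))$ bits of precision.
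\item A layer therefore forces only $O(Nw^2)$ pairs of heights apart. Classical adversaries for parallel comparison algorithms keep a tie alive until the last layer, and the transformer cannot tell which way it is broken.
\end{enumerate}

\subsection{Other architectures and test-time computation}\label{sec:variants}

\paragraph{Masks and other attention rules.}
Theorem~\ref{thm:lower} also holds with arbitrary masks, relative or rotary positional encodings, unique hard attention, and uniform top-$k$ attention. Larger feed-forward blocks affect only the required precision (Remark~\ref{rem:general}).

\paragraph{Chain of thought.}
Suppose that, after processing the input, the transformer generates $T$ tokens in sequence. Each new token starts from a piecewise affine function of the previous token's final state, plus a positional encoding. It passes through $L$ layers, attending to itself and to the stored states of earlier tokens. The answer is an index, given by a piecewise constant function of the last state. These functions may have any finite number of polyhedral pieces, so both greedy decoding and continuous thoughts are included.

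\begin{theorem}\label{thm:cot}
Let $d\ge2$. If such a transformer returns the nearest neighbor on every real input in $[-1,1]^d$ for which it is unique, then
\[
T\ \ge\ \frac1{2wL}\left(\frac{n}{(10w^2)^{2^L-1}}-1\right).
\]
\end{theorem}

\paragraph{Quadratic activations.}
Clarkson et al.~\cite{clarkson} compute squared norms in a feed-forward block with activation $[t]_+^2$. With that activation, one layer copies $x_0$ to all tokens and computes every $\Delta_j$ from $t^2=[t]_+^2+[-t]_+^2$. This solves \Near{} and \Rank{} at width $O(d)$. A second layer averages over each half of the input and solves \Comp. By Theorem~\ref{thm:main}, on real inputs and at constant width, replacing this activation by ReLU raises the three depths to $\Theta(\log\log n)$, $\Theta(\log n)$ and infinity.

\paragraph{Euclidean scores.}
With scores $-\|Qz_i-Kz_j\|^2$, one head gives token $0$ the index $j^*$ of its nearest neighbor; an extra key coordinate keeps it from selecting itself. One further layer copies $j^*$ to all tokens and outputs $|j-j^*|$. Hence simulating a single Euclidean head of dimension three takes $\Omega(\log\log n)$ dot-product layers of polylogarithmic width.

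\section{Discussion}

On strings, unique hard attention lies in $\mathsf{AC}^0$~\cite{hao}, which gives unconditional limitations. Averaging attention can count, and the corresponding upper bound is $\mathsf{TC}^0$~\cite{mss,strobl}, against which strong lower bounds are unknown. Communication arguments handle one layer~\cite{sht23,peng}. Chen, Peng and Wu~\cite{cpw} reach any constant number of layers by exploiting the causal mask, and they explain why comparable results for encoders face barriers from circuit complexity. The depth hierarchy of Yang, Cadilhac and Chiang~\cite{ycc} uses masking and fixed precision. The logarithmic lower bounds of Sanford, Hsu and Telgarsky~\cite{sht24} do cover encoders, but they are conditional. Our bounds avoid these barriers because the coordinates arrive as numbers, whose digits are expensive to extract. Mulmuley's lower bounds for parallel machines without bit operations~\cite{mulmuley} exploit a similar restriction.

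The closest model is that of Bergstr\"a\ss er et al.~\cite{bergstrasser}, who study unique hard attention on sequences of numbers. They describe its computations by polynomial inequalities and compare it with circuit classes. For numerical inputs there are also depth lower bounds that count affine pieces~\cite{telgarsky,yarotsky}, and our term $B/\log n$ is of that familiar kind. Counting pieces along a line does not explain the terms $\log\log n$ and $\log n$: along any line in input space, the ranking changes only $O(n^2)$ times. To our knowledge, no earlier result excluded constant depth and constant width for \Near{} in our model.

The combinatorial part of our argument is classical. The adversary and the algorithm for the minimum are Valiant's~\cite{valiant}, and the bound on rounds of sorting is due to Azar and Vishkin~\cite{azar}. Fich et al.~\cite{fich} transferred Valiant's bound to parallel random-access machines by a Ramsey argument on very large inputs. What is new here is the transfer to attention, where a layer compares all $n^2$ scores and may mix all inputs linearly, at a cost of only $O(\log(Nw))$ input bits per layer.

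\paragraph{Limitations.}
Our lower bounds do not cover softmax attention, layer normalization or gated feed-forward blocks, since these are not piecewise affine. Nor do they cover coordinates supplied as strings of digits. They concern exact answers in the worst case, and the hard inputs contain near ties. We make no average-case claim; in the comparison model, randomization finds a minimum in constantly many rounds~\cite{reischuk}. Finally, we treat a single query. The lower bound persists when each of $n$ queries needs its own nearest neighbor, but we do not know the optimal depth for that task.

\section{Conclusion}

For hard-attention transformers with dot-product scores and ReLU blocks, nearest-neighbor retrieval takes one head on the sphere and $\Theta(\log\log n)$ layers in the plane. The same argument gives the optimal depth for ranking distances and for comparing squared errors. On numerical inputs, tight and unconditional depth bounds for encoders are thus within reach, and they distinguish architectural components that can look interchangeable.

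\appendix

\section{One Query Sees Few Heights}\label{app:query}

Throughout Appendices~\ref{app:query}--\ref{app:lower}, the variables are $\omega=(s_j,y_j)_{j\in[n]}\in\R^{2n}$, with $n\ge2$. The height of a point is $\varphi(s,y)=y+s^2$.

\begin{definition}
Let $q:\R^{2n}\to\R^r$ be affine. A \emph{test with query $q$} is a polynomial $F=\ip{q}{k}+b$, where $k:\R^{2n}\to\R^r$ and $b:\R^{2n}\to\R$ are affine. We write $f_j$ for its coefficient of $y_j$ and $\lambda_j$ for its coefficient of $s_j^2$. We write $g(F)$ for the norm of the polynomial in $s$ obtained by substituting $y_j=-s_j^2$ for all $j$.
\end{definition}

Every affine function is a test with query $0$. Up to sign, the substitution sends the monomials
\[
1,\qquad s_j,\qquad s_is_j\ (i<j),\qquad s_iy_j\ (\text{all } i,j),\qquad y_iy_j\ (i\le j)
\]
to distinct monomials, none of the form $s_j^2$. The coefficient of $s_j^2$ becomes $\lambda_j-f_j$. Therefore
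\begin{equation}\label{eq:coef}
|\lambda_j-f_j|\le g(F),\quad\text{and every coefficient of $F$ other than the $\lambda_j,f_j$ has absolute value at most } g(F).
\end{equation}

We need the standard existence of barycentric spanners~\cite{ak}.

\begin{lemma}\label{lem:spanner}
Every finite family of vectors in $\R^r$ has a subfamily of at most $r$ vectors such that each member of the family is a combination of them with coefficients in $[-1,1]$.
\end{lemma}

\begin{proof}
If the span is zero, take the empty subfamily. Otherwise choose, among the bases of the span contained in the family, one of largest absolute determinant. Cramer's rule bounds the coefficients by one.
\end{proof}

The set in the next lemma depends only on the query. It therefore serves all pairs of keys at once.

\begin{lemma}\label{lem:support}
For every affine $q:\R^{2n}\to\R^r$ there is a set $S(q)\subseteq[n]$, with $|S(q)|\le2r$ and $S(0)=\emptyset$, such that every test $F$ with query $q$ satisfies
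\[
|f_j|\le(r+1)^2g(F)\qquad\text{for all }j\notin S(q).
\]
\end{lemma}

\begin{proof}
Let $U$ be the $r\times n$ matrix with columns $U_j=\partial q/\partial s_j$. Apply Lemma~\ref{lem:spanner} to all columns, obtaining an index set $S_0$. Apply it again to the columns outside $S_0$, obtaining $S_1$. Put $S(q)=S_0\cup S_1$.

Fix $j\notin S(q)$. There are vectors $v,v'\in\ker U$ with entries in $[-1,1]$ and $v_j=v'_j=1$, supported on $\{j\}\cup S_0$ and $\{j\}\cup S_1$ respectively. Their supports meet only in $j$.

Let $F=\ip qk+b$, and let $W$ have columns $\partial k/\partial s_i$. The Hessian of $F$ in the variables $s$ is $G=U^\top W+W^\top U$, so $v^\top Gv'=0$. The only diagonal entry that contributes to $v^\top Gv'$ is $G_{jj}=2\lambda_j$. At most $(r+1)^2-1$ off-diagonal entries contribute, each bounded by $g(F)$ according to~\eqref{eq:coef}. Hence $2|\lambda_j|\le((r+1)^2-1)g(F)$. The claim follows from $|f_j|\le|\lambda_j|+g(F)$.
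\end{proof}

\begin{definition}
A set $\cT\subseteq\{-1,0,1\}^n$ \emph{isolates} $S\subseteq[n]$ if, for each $i\in S$, some $t\in\cT$ has $t_i\ne0$ and vanishes on $S\setminus\{i\}$.
\end{definition}

\begin{lemma}\label{lem:isolate}
Let $F$ be a test with query $q:\R^{2n}\to\R^r$, and let $\cT$ isolate $S(q)$. Let $\nu$ be the maximum of $g(F)$ and the numbers $|\ip ft|$, $t\in\cT$. Then $\|F\|\le2n(r+1)^2\nu$.
\end{lemma}

\begin{proof}
For $j\notin S(q)$, Lemma~\ref{lem:support} gives $|f_j|\le(r+1)^2\nu$. For $i\in S(q)$, choose $t$ as in the definition. Then
\[
|f_i|\le|\ip ft|+\sum_{j\notin S(q)}|f_j|\le n(r+1)^2\nu .
\]
Now~\eqref{eq:coef} bounds the remaining coefficients.
\end{proof}

\section{Fixing the Transformer One Sublayer at a Time}\label{app:zoom}

\subsection{Zooms}

For a center $a=(a^s,a^y)\in\R^2$ and a ratio $\gamma>0$, define the affine map
\[
Z_{a,\gamma}(s,y)=\big(a^s+\gamma s,\ \ a^y-2\gamma a^ss+\gamma^2y\big).
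\]
We call it a \emph{zoom}. Direct expansion gives
\begin{equation}\label{eq:zoom}
\varphi\circ Z_{a,\gamma}=\varphi(a)+\gamma^2\varphi,
\qquad
Z_{a,\gamma}\circ Z_{a',\gamma'}=Z_{Z_{a,\gamma}(a'),\,\gamma\gamma'} .
\end{equation}
For $a=(a_j)_{j\in[n]}$, we let $Z_{a,\gamma}$ act on $\R^{2n}$ by applying the zoom with center $a_j$ to the $j$-th point. Let $\cC=[-1,1]^{2n}$.

Given $\cT\subseteq\{-1,0,1\}^n$ with $|\cT|\le n^2$, we choose the centers at random. Take independent uniform variables $\xi_j,\eta_t\in[-1,1]$, for $j\in[n]$ and $t\in\cT$, and put
\begin{equation}\label{eq:center}
h=\frac1{4n^2}\sum_{t\in\cT}\eta_t\,t,
\qquad
a_j=\Big(\frac{\xi_j}4,\ h_j-\frac{\xi_j^2}{16}\Big).
\end{equation}
Then $\varphi(a_j)=h_j$, $|h_j|\le1/4$ and $\|a\|_\infty\le1/2$. For $\gamma\le1/2$, every point of $Z_{a,\gamma}(\cC)$ is within $\gamma$ of $a$ in the maximum norm. In particular, $Z_{a,\gamma}(\cC)\subseteq\cC$.

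\subsection{Fixing the signs of many tests}

We use the Carbery--Wright inequality~\cite[Theorem 8]{cw} in the following form. There is an absolute constant $c_1$ such that, for every nonzero polynomial $p$ of degree at most four, every $\alpha>0$, and $X$ uniform on $[-1,1]^m$,
\[
\Pr\big[\,|p(X)|\le\alpha\,(\mathbb E\,p(X)^2)^{1/2}\big]\le c_1\alpha^{1/4}.
\]
Expand $p$ in orthonormal products of Legendre polynomials. At most $(m+1)^4$ such products have degree at most four, and their coefficients are bounded by an absolute constant. By Cauchy--Schwarz, $\|p\|\le O(m^2)(\mathbb E\,p(X)^2)^{1/2}$. Thus, for an absolute constant $c_2$,
\begin{equation}\label{eq:smallball}
\Pr\big[\,|p(X)|\le\alpha\|p\|\,\big]\le c_2(m^2\alpha)^{1/4}.
\end{equation}

\begin{lemma}\label{lem:fix}
There is an absolute constant $C_0\ge3$ with the following property. Let $\Gamma\ge n$ and $\gamma=\Gamma^{-C_0}$. Consider at most $\Gamma$ tests whose queries have dimension at most $\Gamma$. Suppose that $|\cT|\le n^2$ and that $\cT$ isolates $S(q)$ for each of these queries $q$. Then, with probability at least $1-1/(10n)$ over~\eqref{eq:center}, each test has a constant sign in $\{-,0,+\}$ on $Z_{a,\gamma}(\cC)$.
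\end{lemma}

\begin{proof}
The zero polynomial has constant sign, so consider a nonzero test $F$. Let $p(\xi,\eta)=F(a)$. This is a polynomial of degree at most four in at most $2n^2$ variables. Setting $\eta=0$ shows that $\|p\|\ge4^{-4}g(F)$. Setting $\xi=0$ shows that the coefficient of $\eta_t$ is $\ip ft/(4n^2)$. Lemma~\ref{lem:isolate} therefore gives
\[
\|p\|\ge\frac{\nu}{256n^2}\ge\frac{\|F\|}{512n^3(\Gamma+1)^2}.
\]
Take $\alpha=\Gamma^{-C_1}$ with a sufficiently large absolute constant $C_1$. By~\eqref{eq:smallball} and a union bound, with probability at least $1-1/(10n)$ every nonzero test satisfies
\begin{equation}\label{eq:large}
|F(a)|>\frac{\alpha\|F\|}{512n^3(\Gamma+1)^2}.
\end{equation}
The polynomial $F$ has at most $(2n+1)^2$ monomials, each $2$-Lipschitz on $\cC$ in the maximum norm. On $Z_{a,\gamma}(\cC)$ it differs from $F(a)$ by at most $2(2n+1)^2\gamma\|F\|$. For large enough $C_0$, this is less than the right side of~\eqref{eq:large}.
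\end{proof}

\subsection{The adversary}

Fix a transformer as in Theorem~\ref{thm:lower}. We may assume that $B$ is finite, by rescaling, and that $d=2$, by setting the other coordinates to zero. Put
\[
\Gamma=wN^3,\qquad \gamma=\Gamma^{-C_0},\qquad R=2L+1,\qquad \rho=\gamma^R,\qquad M=2^{\lfloor B/3\rfloor}.
\]
We choose the constant $C$ in Theorem~\ref{thm:lower} so that its hypothesis implies
\begin{equation}\label{eq:M}
M\ge100n/\rho^2 .
\end{equation}
Associate with $\omega\in\cC$ the input $x_0=(0,-M^3/2)$, $x_j=(M^2s_j,My_j)$. If all coordinates of $\omega$ are multiples of $1/M$, this is a $B$-bit input. Its normalized squared distances are
\begin{equation}\label{eq:dist}
\bar\Delta_j:=\frac{\Delta_j-M^6/4}{M^4}=\varphi(s_j,y_j)+\frac{y_j^2}{M^2}.
\end{equation}

The adversary works in $R$ rounds: one for each attention sublayer, one for each feed-forward sublayer, and one for the output. It maintains a zoom $\Psi$ with $\Psi(\cC)\subseteq\cC$, initially the identity. The invariant is that, on the input associated with $\Psi(\omega)$, all states computed so far are affine functions of $\omega\in\cC$.

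Each round has at most $\Gamma$ tests.
\begin{itemize}
\item In an attention round, they are $\ip{Qz_i}{Kz_j-Kz_{j'}}$, for every head and all tokens $i,j,j'$. There is one query $Qz_i$ for each head and token. We call the corresponding sets $S(Qz_i)$ the \emph{exposed sets} of the round.
\item In a feed-forward round, they are the inputs of the hidden units at all tokens.
\item In the output round, they are $o_0$ and the differences $o_i-o_j$ for $i,j\in[n]$.
\end{itemize}
In an attention round, the adversary chooses a set $\cT$ of size at most $n^2$ that isolates every exposed set. In the other rounds all tests are affine, and it takes $\cT=\emptyset$, so that $h=0$. It then picks centers $a$ for which the conclusion of Lemma~\ref{lem:fix} holds, and replaces $\Psi$ by $\Psi\circ Z_{a,\gamma}$. It may also require $\eta$ to lie in any event of probability greater than $1/(10n)$.

Constant signs fix the sets of maximizing keys, or the active ReLU units. The sublayer is then an affine function of its input states, so the invariant is preserved.

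Let $h^{(\ell)}$ be the vector $h$ used in round $\ell$, and put
\begin{equation}\label{eq:H}
H=\sum_{\ell=1}^R\gamma^{2(\ell-1)}h^{(\ell)} .
\end{equation}

\begin{proposition}\label{prop:adv}
After the last round, for every $y\in[-1/2,1/2]^n$ there is a $B$-bit input with
\[
\big|\bar\Delta_j-H_j-\rho^2y_j\big|\le\frac{\rho^2}{25n}\qquad\text{for all }j\in[n].
\]
The signs of $o_0$ and of all differences $o_i-o_j$, $i,j\in[n]$, are the same for all these inputs.
\end{proposition}

\begin{proof}
By~\eqref{eq:zoom}, the final map $\Psi$ is a zoom of ratio $\rho$, and its center $\Psi(0)$ lies in $\cC$. Its inverse is therefore $(3/\rho^2)$-Lipschitz in the maximum norm. Let $\omega=(0,y_j)_{j\in[n]}$. Again by~\eqref{eq:zoom}, the $j$-th point of $\Psi(\omega)$ has height $H_j+\rho^2y_j$.

Round the coordinates of $\Psi(\omega)$ to multiples of $1/M$. Since $3/(M\rho^2)\le1/2$, the result remains in $\Psi(\cC)$, where the output signs are constant. Rounding changes each height by at most $3/M$, and the last term in~\eqref{eq:dist} is at most $1/M$. Finally, $4/M\le\rho^2/(25n)$ by~\eqref{eq:M}.
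\end{proof}

\begin{remark}\label{rem:general}
The argument uses only that the attention weights are determined by the weak order of the scores, and that tokenwise maps are affine once finitely many affine signs are fixed. It allows every token its own weights and every score an additive constant. This covers the variants listed in Section~\ref{sec:variants}. If the state dimension is arbitrary and the feed-forward blocks have $w'\ge w$ units, we take $\Gamma=w'N^3$. Theorem~\ref{thm:lower} then holds for $B\ge CL\log(Nw')$, with $w$ bounding only the sum of the head dimensions.
\end{remark}

\section{Proofs of the Lower Bounds}\label{app:lower}

In an attention round, join two elements of $[n]$ when they lie in a common exposed set. A head of dimension $r$ contributes at most $2r^2$ edges per token, so this \emph{exposure graph} has at most $2Nw^2$ edges. Put $D=5Nw^2$. We use Tur\'an's bound: a graph with $m$ vertices and $\mu$ edges has an independent set of size at least $m^2/(m+2\mu)$.

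\subsection{Nearest neighbor}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We follow Valiant's adversary~\cite{valiant}. Maintain a candidate set $A$, initially $[n]$. In an attention round, let $A'$ be a largest subset of $A$ that is independent in the exposure graph. Then
\[
|A'|\ge\frac{|A|^2}{|A|+4Nw^2}\ge\frac{|A|^2}{D}.
\]
Let $\cT$ consist of the indicator vector of $A'$ and the vectors $e_j$, $j\notin A'$. Every exposed set meets $A'$ at most once, so $\cT$ isolates it.

Require the variable $\eta_t$ belonging to $A'$ to be at most $-1+1/n$, and all the others to be at least $-1+2/n$. This event has probability at least $\frac1{2n}(1-\frac1n)^{n-1}>\frac1{10n}$. It makes $h$ constant on $A'$ and larger by at least $1/(4n^3)$ outside $A'$. Replace $A$ by $A'$.

After the $L$ attention rounds,
\begin{equation}\label{eq:survivors}
|A|\ge D\,(n/D)^{2^L}=n\,(n/D)^{2^L-1}.
\end{equation}
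The vector $H$ is constant on $A$. Let $i\in A$, and suppose that $j$ was removed in round $\ell$. The earlier terms of~\eqref{eq:H} agree at $i$ and $j$, and in each later round $|h_i-h_j|\le1/2$. Therefore
\[
H_j-H_i\ge\gamma^{2(\ell-1)}\Big(\frac1{4n^3}-\frac{\gamma^2}{2(1-\gamma^2)}\Big)\ge0,
\]
where we used $\gamma^2\le n^{-6}$. So every candidate minimizes $H$.

For $i\in A$, apply Proposition~\ref{prop:adv} with $y=-e_i/2$. In the resulting input, $x_i$ is the unique nearest neighbor. The order of the outputs does not depend on $i$, so correctness forces $|A|\le1$. By~\eqref{eq:survivors}, $(D/n)^{2^L-1}\ge n$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
For $N=n+1$ and $w\le n$, the precision hypothesis holds with $B=O(L\log n)$. Part~(a) then gives $10w^2\ge n^{1/(2^L-1)}$, which fails for $w=n^{o(1)}$ and large $n$.
\end{proof}

\subsection{Ranking}

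\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Maintain a partition of $[n]$, initially with one class. In an attention round, split each class by repeatedly removing a largest independent set of the exposure graph. Let $\cT$ consist of the indicator vectors of the new classes. Every exposed set meets each new class at most once, so $\cT$ isolates it.

Consider the potential $\Phi=\sum_{j\in[n]}\ln|\text{class of }j|$, initially $n\ln n$. Take a class with $m$ elements and $\mu$ internal edges. When $u$ elements remain, the next independent set has size at least $u^2/(m+2\mu)$. List the elements in reverse order of removal. The $u$-th was removed when at least $u$ remained. The contribution of this class after splitting is therefore at least
\[
\sum_{u=1}^m\ln\frac{u^2}{m+2\mu}\ \ge\ m\ln m-2m-m\ln(1+2\mu/m),
\]
since $\ln m!\ge m\ln m-m$. Sum over the classes and use concavity of the logarithm. The round decreases $\Phi$ by at most
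\[
2n+n\ln(1+4Nw^2/n)\le n\ln(8D/n).
\]

Suppose that distinct $i,j$ share a class at the end. Then $H_i=H_j$. Proposition~\ref{prop:adv}, with $y=-e_i/2$ and $y=-e_j/2$, gives two inputs that order $\Delta_i,\Delta_j$ strictly and oppositely, but have the same sign of $o_i-o_j$. Correctness therefore forces $\Phi=0$. Hence $L\ln(8D/n)\ge\ln n$, which is the claim.
\end{proof}

\subsection{Comparing squared errors}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Suppose that every head has dimension less than $n/2$. Then every exposed set omits some element of $[n]$. Let $\sigma_j=1$ for $j\le n/2$ and $\sigma_j=-1$ otherwise. The set
\[
\cT=\{\sigma_ie_i-\sigma_je_j: i\ne j\}
\]
isolates every proper subset of $[n]$, so the adversary can use it in every attention round. Its elements are orthogonal to $\sigma$, which gives $\ip\sigma H=0$.

Apply Proposition~\ref{prop:adv} with $y=\pm e_1/2$. On the two resulting inputs, $\sum_j\sigma_j\bar\Delta_j$ is within $\rho^2/25$ of $\pm\rho^2/2$. Since $\sum_j\sigma_j=0$, this sum has the same sign as $\sum_j\sigma_j\Delta_j$. The two inputs thus require opposite answers, but give the same sign of $o_0$.
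\end{proof}

\subsection{Chain of thought}

\begin{proof}[Proof of Theorem~\ref{thm:cot}]
Run the adversary of part~(a) on the whole computation. Use one round for each sublayer on the prompt, each sublayer on a generated token, each transition to a new token, and the final answer. The tests for transitions and for the answer are the affine functions that define their polyhedral pieces. Take $R$ to be the total number of rounds, and $\Gamma\ge\max\{n,w\}$ to bound the number of tests in every round. Take a power of two $M$ that satisfies~\eqref{eq:M}, and divide the inputs by $M^3$ so that they lie in $[-1,1]^d$.

The prompt has $N=n+1\le2n$ tokens. By~\eqref{eq:survivors}, at least $n/(10w^2)^{2^L-1}$ candidates survive it. An attention sublayer on a generated token has only one query per head, so its exposed sets contain at most $2w$ elements in total. Deleting these elements from $A$ leaves an independent set. Generation therefore removes at most $2wLT$ candidates. As in part~(a), correctness forces at most one candidate to remain.
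\end{proof}

\section{Matching Constructions}\label{app:upper}

\subsection{Basic operations}

We treat the state coordinates as registers. The positional encoding of token $j$ includes $j,j^2,j^3$ and the further constants specified below. Since the inputs are bounded, so are all registers. Each of the following operations runs at all tokens simultaneously, in $O(1)$ layers and width $O(d)$. Addressing by quadratic scores, and forming reciprocals by averaging, are standard devices in this model; see, for example,~\cite{perez,barcelo}.

\paragraph{Local arithmetic.}
Since $t=[t]_+-[-t]_+$, a feed-forward block can overwrite a register with an affine function of the registers. It can also compute $|t|$ and $\operatorname{clip}(t)=[t]_+-[t-1]_+$. For a bit $\chi$ and $|t|\le\Lambda$, it can \emph{mask} $t$ using
\[
\chi t=[t-\Lambda(1-\chi)]_+-[-t-\Lambda(1-\chi)]_+ .
\]

\paragraph{Lookup.}
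The score $2aj-j^2$ selects the integer $j\in\{0,\dots,n\}$ nearest to $a$. A token holding an address $a\in\{0,\dots,n\}$ can therefore copy registers from token $a$, including the value $a^2$. We begin by using this to store $u_j=x_j-x_0$ at token $j$.

\paragraph{Search.}
Suppose that each token $j$ holds a label $b_j\in\{0,\dots,n\}$. It obtains $b_j^2$ by lookup. The score $2ab_j-b_j^2$ then averages over the tokens with label $a$, provided that there is one. Adding two such scores matches a pair of labels. Subtracting a small multiple of a bounded register selects, among the matching tokens, those that minimize that register. Tokens that take no part receive label $0$.

\paragraph{Instructions.}
Each token can read its own predetermined sequence of numbers in $\{0,\dots,n\}$, one per operation. We store the sequence as the base-$N$ digits of one positional coordinate, where $N=n+1$. If that coordinate holds an integer $0\le P<N^{t+1}$, then $\lfloor P/N^t\rfloor$ is the unique integer nearest to $(P+\frac12)/N^t-\frac12$. A lookup extracts this digit, and local arithmetic removes it from $P$. All predetermined addresses and labels below are supplied in this way.

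\paragraph{Comparison.}
Order the indices lexicographically by $(\Delta_j,j)$. Suppose that each token $i\ge1$ holds two indices $a,b$. It looks up $u_a,u_b$ and forms $q_i=u_a+u_b$ and $k_i=u_a-u_b$. Token $0$ masks its key to $k_0=0$. Consider the score
\[
\ip{q_i}{k_j}-\Lambda j(j-i)^2,
\]
where $\Lambda$ exceeds every possible value of $|\ip{q_i}{k_j}|$. This is a dot product in dimension $d+3$. It equals $0$ at $j=0$, equals $\Delta_a-\Delta_b$ at $j=i$, and is negative elsewhere. With values $\mathbf 1[j\ne0]$, the head returns $\tau=1$, $\frac12$ or $0$ according as $\Delta_a$ is greater than, equal to or less than $\Delta_b$. Then $\operatorname{clip}(2\tau-1+\operatorname{clip}(a-b))$ is the indicator that $b$ precedes $a$.

\subsection{Constructions by comparison}

\begin{proposition}\label{prop:real}
For $w\ge w_0(d)$ and $B=\infty$, \Near{} can be solved in depth $O(1+\log(1+\log n/\log w))$, and \Rank{} in depth $O(1+\log n/\log w)$.
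\end{proposition}

\begin{proof}
At width $w$ we can run $\kappa=\Theta(w)$ copies of the basic operations side by side. Choose $w_0$ so that $\kappa\ge8$.

For \Near, we implement Valiant's tournament~\cite{valiant}. Suppose that tokens $1,\dots,m$ hold the indices of $m$ distinct candidates; initially $m=n$. Assign $t=\lfloor n/m\rfloor$ worker tokens to each candidate. Divide the candidates into $m'=\lceil m/(\kappa t)\rceil$ groups of size at most $\kappa t$.

Each worker compares its candidate with $\kappa$ members of the same group and counts how many precede it. The $t$ workers together cover the group, and unused slots compare the candidate with itself. Each candidate's token averages its workers' counts by a search. This average is zero exactly for the first member of the group. For $i\in[m']$, token $i$ searches group $i$ for the smallest average and copies that index. The round takes $O(1)$ layers.

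Either $m'=1$, or $m'\le2m/(\kappa t)\le4m^2/(\kappa n)$. In the second case, the quantity $4m/(\kappa n)$ is replaced by at most its square. It starts at $4/\kappa$ and is always at least $4/(\kappa n)$. Hence the second case occurs at most $\log(1+\log n/\log(\kappa/4))$ times. At the end, all tokens look up the winner $j^*$ and output $|j-j^*|$.

For \Rank, we use the following theorem, due to Ajtai, Koml\'os and Szemer\'edi for $\kappa=2$~\cite{aks} and proved for general $\kappa$ in~\cite{chvatal}. For all $n$ and $\kappa\ge2$, there is a sorting network on $n$ wires with $O(1+\log n/\log\kappa)$ levels, where each level sorts disjoint predetermined sets of at most $\kappa$ wires.

Token $i$ represents wire $i$ and initially holds index $i$. At each level, it looks up the indices in its set and compares its own index with them, obtaining its rank within the set. It then searches that set for the index whose rank equals its own position in the set, and copies it. A level takes $O(1)$ layers. Finally, token $j$ searches for the wire that holds index $j$ and outputs the number of that wire.
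\end{proof}

\subsection{Construction by arithmetic}

\begin{proposition}\label{prop:bits}
For $n\ge256$ and finite $B$, all three tasks can be solved in depth $O(1+B/\log n)$ and width $O(d)$.
\end{proposition}

\begin{proof}
We approximate every $\Delta_j$ to within $1/(4n)$. Split $[n]$ into two nearly equal halves and treat them in turn. Let $\chi_j$ be the indicator of the half being treated, and let $m=\lfloor\sqrt n/4\rfloor\ge4$.

In the other half, reserve disjoint blocks of sizes $a-1$, for $a=m,\dots,2m$. These use at most $4m^2\le n/4$ tokens. Give the block of size $a-1$ the label $v_j=m/a$, and give all remaining tokens the label $v_j=10$. Every point of $[\frac12,1+\frac1{2m}]$ is within $\frac1{2m}$ of a block label.

Suppose that each token $i$ with $\chi_i=1$ holds numbers $X_i$ and $\theta\in[-\frac14,\frac14]$, and wants the product $\theta X_i$. Choose a constant $c\in[\frac34,\frac34+\frac1{2m}]$ such that $\theta+c$ is never midway between two labels. This is possible because there are finitely many inputs and tokens. A head with score $2(\theta+c)v_j-v_j^2$ returns the nearest label $v=m/a$ and its square. A second head uses the score and value
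\[
-\chi_j(j-i)^2-(1-\chi_j)(v_j-v)^2
\qquad\text{and}\qquad
m\chi_jX_j .
\]
The score is a dot product of $(1,i,i^2,v,v^2)$ with positional constants of token $j$. Its maximizers are $i$ and the $a-1$ tokens with label $v$. The head therefore returns $mX_i/a=vX_i$. Now
\[
\theta X_i=(v-c)X_i+\frac2m\,\theta'X_i,
\qquad
\theta'=\frac m2(\theta+c-v)\in\Big[-\frac14,\frac14\Big].
\]
Accumulate the first term and repeat with $\theta'$. After $t$ repetitions, each of $O(1)$ layers, the product is known to within $(2/m)^t|X_i|/4$.

Take $X_i$ to be a coordinate of $u_i$, so that $|X_i|\le2^{B+1}$, and take $\theta=2^{-B-3}X_i$. This gives $X_i^2$ to within $2^{2B+2}(2/m)^t$, which is at most $1/(4nd)$ for some $t=O(1+B/\log n)$. Sum over the coordinates, and mask the result by $\chi_i$ before treating the other half.

The true values $\Delta_j$ are integers, so outputting the approximations solves \Near{} and \Rank. For \Comp, two heads average the approximations over the two halves, and token $0$ outputs the difference. Its error is at most $1/(2n)$, while a nonzero true difference has absolute value at least $2/n$.
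\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:real} and~\ref{prop:bits} give the upper bounds; the former applies to every $B$ after rescaling. If $w>n$, the first two rows are $\Theta(1)$ and there is nothing more to prove. Otherwise $\log(Nw)=O(\log n)$. If $B<CL\log(Nw)$, then $L=\Omega(B/\log n)$. If not, Theorem~\ref{thm:lower} applies with $N\le2n$. It gives
\[
L\ge\log\Big(1+\frac{\log n}{\log(10w^2)}\Big)\ \text{ for \Near},
\qquad
L\ge\frac{\log n}{\log(80w^2)}\ \text{ for \Rank},
\]
and it rules out a solution of \Comp{} when $w<n/2$.
\end{proof}

\end{document}
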